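# The Value of Probabilistic Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic label reports the conditional probability of a class instead of a random draw from it. We ask how small the excess error can be made with such labels, and how much of each label is needed. For every convex space of conditional probabilities that treats the two classes symmetrically, we determine the optimal distribution-free excess error up to constant factors, with or without Tsybakov's noise condition. The answer is a weighted shattering quantity. It is not determined by the fat-shattering dimension, even when that dimension is known at all scales. We then add Gaussian noise to the labels, and obtain matching bounds outside a narrow range of noise levels. Finally, we show that Θ(log n) confidence grades are necessary and sufficient to retain the optimal rate with n instances, and that two grades lose only a polylogarithmic factor.

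## 1 Introduction

In binary classification, a *clear-cut dataset* attaches to each instance x a label drawn at random with conditional probability η(x). Peng, Wong and Yu [1] studied the *probabilistic dataset*, which records η(x) itself, possibly with Gaussian noise. Their classifier fits a regression model to these scores and thresholds it at 1/2. They point out that any model with a convex function space can serve.

**Motivation:** This observation does not say how the function space affects the error. It also does not say which part of a score is useful. A labeler can often name the likelier class and give a rough degree of confidence, but can seldom supply several correct digits.

**Optimal Learning on Probabilistic Labels:** We study the following question. Given a convex function space, what is the smallest excess error achievable from n probabilistic labels, and how coarse may the labels be without increasing it?

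There are two challenges. The first is that a mistake at x costs |2η(x) − 1|, and this cost is unknown at a new instance. The second is that the usual remedy, which treats each scale of cost separately and adds the bounds, gives the wrong answer. A space can be complex at every scale without being complex at many scales simultaneously.

**Contributions:** Our results cover every convex space that is closed under exchanging the two classes.

Firstly, the optimal excess error with exact scores is, up to universal constants, 1/n times the largest sum of margins with which at most n points can be shattered while one further point is held at probability 1/2. Each point has its own margin. The proof rests on a weighted one-inclusion inequality that handles all scales at once.

Secondly, n scores with noise level σ are as good as the worse of two datasets: n exact scores, and n/σ² clear-cut labels. This holds up to constants and an additive O(1/n), except in a narrow range of σ where our bounds differ by a factor √(log n).

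Thirdly, it suffices to report the likelier class and the order of magnitude of the confidence. This takes O(log n) grades, and o(log n) grades are not always enough.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 gives the classifier and the theorems, and Section 5 gives examples. Sections 6 and 7 discuss the results and conclude. The proofs are in the appendix.

## 2 Related Work

**2.1 Classification with Non-Classical Labels.** Nguyen et al. [2] learn from the order of the scores, and Wallace et al. [3] let a labeler mark an instance as difficult. Menon et al. [4] explain the benefit of true class probabilities in distillation by variance reduction. Cheng et al. [5] compare repeated and aggregated labels in parametric models. These studies do not determine the optimal error for a general function space.

**2.2 Traditional Classification and Regression.** For clear-cut labels, rates under noise conditions are studied in [6] for smooth conditional probabilities, and in [7, 8] for VC classes.

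The closest work concerns noiseless regression, because the absolute error of an estimate bounds the excess error of its plug-in classifier. Bartlett and Long [9] and Aden-Ali et al. [10] adapt the one-inclusion algorithm [11] to real values. For our spaces, their bounds have the form t + d(t)/n, where d(t) is the fat-shattering dimension at scale t. Attias et al. [12] characterize learnability by a one-inclusion dimension. Daskalakis and Golowich [13] aggregate over scales in the online model. Section 5 shows that no expression in d alone gives our rates.

Our main lemma extends the edge bounds of [11, 14] to geometrically weighted labels. We also use the familiar fact that a convex class shatters a set exactly when its projection contains a cube; see [15].

## 3 Problem Definition

**Traditional Setting:** Labels are ±1, and u = 2η − 1. Instances are drawn independently from an unknown distribution P on a set 𝒳, taken to be countable to avoid questions of measurability. The excess error of a classifier h is

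$$E(h)=\mathbb E\big[\,|u(X)|\,\mathbf 1\{h(X)u(X)<0\}\big].$$

We assume that u lies in a known convex set F ⊆ [−1,1]^𝒳 with F = −F and F ≠ {0}. Norm balls intersected with [−1,1]^𝒳 are examples.

**Our Setting:** A probabilistic dataset gives the scores y_i = u(x_i) + ξ_i, with independent ξ_i ~ N(0,σ²). This is the untruncated model of [1], rescaled to [−1,1]. The scores are *exact* if σ = 0. A *graded dataset* gives Q(u(x_i)), where Q is a known map with finitely many values, called *grades*.

**Problem:** The *optimal error* is the infimum, over randomized learners given n instances, of the supremum of 𝔼E(h) over P and u ∈ F. We denote it by R_n^cc for clear-cut data, R_n(σ) for probabilistic data and R_n(Q) for graded data.

Throughout, C denotes a universal constant that may change between occurrences.

## 4 Level-based Classifier

**4.1 Leave-One-Out Prediction of Levels.** Fix t > 0. The *level* of a real number y is

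$$\lambda_t(y)=0\ \text{ if }|y|\le t,\qquad \lambda_t(y)=\operatorname{sgn}(y)\,\lceil\log_2(|y|/t)\rceil\ \text{ otherwise.}$$

Put ω(v) = 2^{|v|}, so that |y| ≤ tω(λ_t(y)). For G ⊆ F, the *level-based classifier* LBC(G,t) takes n − 1 scored instances and a new instance, and proceeds as follows.

1. Insert the new instance at a uniformly random position, obtaining x_1,…,x_n.
2. Form the finite set V of vectors (λ_t(g(x_i)+e_i))_{i≤n} with g ∈ G and |e_i| ≤ t/8.
3. Among randomized rules that predict each coordinate from the other coordinates, choose one minimizing
$$\max_{\lambda\in V}\ \mathbb E\sum_i\omega(\lambda_i)\,\mathbf 1\{|\hat\lambda_i-\lambda_i|\ge2\}.\tag{4.1}$$
4. Apply this rule to the levels of the observed scores. Output the sign of the predicted level, breaking ties arbitrarily.

**4.2 Theoretical Analysis.** We need two definitions.

DEFINITION 1. (BOX) *A box consists of points x_1,…,x_m and sides t_1,…,t_m > 0 such that, for every s ∈ {±1}^m, some u_s ∈ F satisfies u_s(x_i) = s_i t_i for all i. Its weight is Σt_i. It is anchored if the functions u_s can all be chosen to vanish at a common point x_0.*

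Consider the boxes whose sides are all at least t. Let d(t) be the supremum of their numbers of points; this is the fat-shattering dimension (Lemma A.1). Let W(t) be the supremum of the weights of the anchored ones. The empty box has weight 0. Set

$$\rho_n=\inf_{t>0}\Big\{t+\frac{W(t)}n\Big\},\qquad \beta(N)=\inf_{t>0}\Big\{t+\sqrt{\frac{d(t)}N}\Big\}.$$

Within a factor 2, nρ_n is the supremum of the weights of anchored boxes with at most n points. Indeed, such a box weighs at most nt + W(t) for every t. Conversely, if t < ρ_n/2, then W(t) > nt, and keeping at most n of the largest sides of a suitable box leaves weight at least nt.

DEFINITION 2. (NOISE CONDITION) *Given c > 0 and γ ≥ 0, put φ(t) = min(1, ct^γ). We require P(0 < |u(X)| ≤ t) ≤ φ(t) for all t > 0.*

This is the form of Tsybakov's condition used in [6]. Let R_n^{c,γ} be the optimal error with exact scores over the pairs (P,u) that satisfy it.

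THEOREM 4.1. (EXACT SCORES) *Let ρ = inf_{t>0}{tφ(t) + W(t)/n}. For every n ≥ 1,*

$$\rho/16\ \le\ R_n^{c,\gamma}\ \le\ 16^{2+\gamma}\rho .$$

*In particular, ρ_n/16 ≤ R_n(0) ≤ 256ρ_n.*

THEOREM 4.2. (NOISY SCORES) *Let n ≥ 3, σ > 0 and β = β(n/σ²). Then*

$$(\rho_n+\beta)/C\ \le\ R_n(\sigma)\ \le\ C(\rho_n+\kappa\beta+1/n),$$

*where κ = 1 if σ ≥ β ln n or σ ≤ β/√(ln n), and κ = √(ln n) otherwise. For comparison, β(n)/C ≤ R_n^cc ≤ Cβ(n).*

THEOREM 4.3. (GRADED SCORES) *Let n ≥ 3.*

*(a) The map Q = λ_{1/n} has at most 2⌈log₂ n⌉ + 1 grades, and R_n(Q) ≤ 258(ρ_n + 1/n).*

*(b) The two-grade map Q that reports the likelier class satisfies R_n(Q) ≤ C(ρ_n + 1/n) ln³ n.*

*(c) Suppose that L = ⌊(log₂ n)/(2q+1)⌋ ≥ 1. There is a space F with ρ_n ≤ 6√L/n such that R_n(Q) ≥ L/(8n) for every map Q with at most q grades.*

Thus q grades can lose a factor of order √((log n)/q), even when they are designed for F. The number of grades in (a) is therefore optimal up to a constant factor.

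## 5 Examples

**5.1 Equal Dimensions, Different Errors.** On the positive integers, consider

$$F_1=\Big\{u:\sum_i|u(i)|\le1\Big\},\qquad F_2=\{u:|u(i)|\le1/i\ \text{for all }i\}.$$

Both have d(t) = ⌊1/t⌋ for every t, so both have clear-cut error of order n^{−1/3}. For t ≤ 1, however, W(t) equals 1 for F_1 and Σ_{i≤1/t} 1/i for F_2. Their optimal errors with exact scores have orders 1/n and (ln n)/n, respectively.

**5.2 Polynomial Dimension.** Counting the sides above each height, and using Lemma A.1, gives

$$t\,(d(t)-1)\le W(t)\le t\,d(t)+\int_t^1d(s)\,ds.$$

Suppose that d(t) ≍ t^{−p} as t → 0, with p > 0. Theorem 4.1 gives R_n^{c,γ} ≍ n^{−(1+γ)/(p+γ)} for p > 1, and R_n^{c,γ} ≍ 1/n for p < 1. Without a noise condition, the comparison is as follows.

| | p < 1 | p > 1 |
|---|---|---|
| Clear-cut labels, optimal | n^{−1/(p+2)} | n^{−1/(p+2)} |
| Exact scores, bound from [9, 10] | n^{−1/(p+1)} | n^{−1/(p+1)} |
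| Exact scores, optimal | n^{−1} | n^{−1/p} |

**5.3 Kernel Spaces.** The Gaussian process regression in [1] is penalized least squares in a reproducing kernel Hilbert space. Let F be its unit ball, with k(x,x) ≤ 1. Any box satisfies Σt_i² ≤ ‖Σ s_i t_i k(x_i,·)‖ for all signs s. Averaging over s gives Σt_i² ≤ 1, so W(t) ≤ 1/t. Hence R_n^{c,γ} = O(n^{−(1+γ)/(2+γ)}).

The unit ball of ℓ₂ attains this order, by Section 5.2. For γ > 0, the faster order n^{−(2+γ)/4} stated in [1] therefore cannot hold uniformly over distributions in our formulation.

## 6 Discussion

The likelier class and a clear-cut label each take one bit, but only the second is random. Theorem 4.3(b) shows that nearly all the benefit of exact scores comes from removing that randomness. It also weakens the good-quality assumption of [1]. A labeler may be arbitrarily overconfident or underconfident at a cost of a polylogarithmic factor, provided that each score stays on the correct side of 1/2.

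Some assumption such as convexity is necessary. Without it, the digits of one exact score can identify the whole function [16]. Our results are statistical, and we make no claim about the running time of LBC.

## 7 Conclusion and Future Work

We determined the optimal excess error for exact probabilistic labels over every symmetric convex space, and the number of confidence grades needed to attain it. Three questions remain. We do not know whether κ can always be replaced by 1. The worst-case loss from two grades lies between the orders √(ln n) and ln³ n. Convex spaces without symmetry are not covered by our characterization.

## References

[1] P. Peng, R. C.-W. Wong, P. S. Yu, "Learning on probabilistic labels," *SDM*, 2014.

[2] Q. Nguyen, H. Valizadegan, M. Hauskrecht, "Learning classification with auxiliary probabilistic information," *ICDM*, 2011.

[3] B. Wallace, K. Small, C. Brodley, T. Trikalinos, "Who should label what? Instance allocation in multiple expert active learning," *SDM*, 2011.

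[4] A. Menon, A. Rawat, S. Reddi, S. Kim, S. Kumar, "A statistical perspective on distillation," *ICML*, 2021.

[5] C. Cheng, H. Asi, J. Duchi, "How many labelers do you have? A closer look at gold-standard labels," arXiv:2206.12041.

[6] J.-Y. Audibert, A. Tsybakov, "Fast learning rates for plug-in classifiers," *Ann. Statist.*, 2007.

[7] P. Massart, É. Nédélec, "Risk bounds for statistical learning," *Ann. Statist.*, 2006.

[8] S. Hanneke, H. Wang, M. Xu, "Optimal learning under Tsybakov noise," arXiv:2608.08416.

[9] P. Bartlett, P. Long, "Prediction, learning, uniform convergence, and scale-sensitive dimensions," *JCSS*, 1998.

[10] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy, "Optimal PAC bounds without uniform convergence," arXiv:2304.09167.

[11] D. Haussler, N. Littlestone, M. Warmuth, "Predicting {0,1}-functions on randomly drawn points," *Inform. Comput.*, 1994.

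[12] I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi, G. Velegkas, "Optimal learners for realizable regression: PAC learning and online learning," arXiv:2307.03848.

[13] C. Daskalakis, N. Golowich, "Fast rates for nonparametric online learning: From realizability to learning in games," arXiv:2111.08911.

[14] D. Haussler, "Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension," *JCTA*, 1995.

[15] M. Rudelson, R. Vershynin, "Combinatorics of random processes and sections of convex bodies," *Ann. Math.*, 2006.

[16] P. Bartlett, P. Long, R. Williamson, "Fat-shattering and the learnability of real-valued functions," *JCSS*, 1996.

[17] S. Mendelson, R. Vershynin, "Entropy and the combinatorial dimension," *Invent. Math.*, 2003.

[18] Y. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Ann. Statist.*, 1985.

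[19] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler, "Scale-sensitive dimensions, uniform convergence, and learnability," *JACM*, 1997.

[20] A. Blum, "Empirical support for Winnow and Weighted-Majority algorithms," *Machine Learning*, 1997.

[21] G. Pisier, "A note on Sidon sets in bounded orthonormal systems," *J. Fourier Anal. Appl.*

## Appendix

### A.1 Boxes

Say that G ⊆ F *shatters* (x_i,t_i)_{i≤m} if there are reals r_i such that, for every s ∈ {±1}^m, some g_s ∈ G satisfies s_i(g_s(x_i) − r_i) ≥ t_i for all i.

LEMMA A.1. *A family shattered by G is a box. It is anchored if all members of G agree at some point. Removing one point from a box leaves an anchored box. Every box with at most n points has weight at most nρ_n + 1.*

*Proof.* The functions h_s = (g_s − g_{−s})/2 lie in F and satisfy s_i h_s(x_i) ≥ t_i. The convex hull of their value vectors has support function at least Σt_i|z_i| in each direction z. It therefore contains ∏[−t_i,t_i]. All the h_s vanish wherever the members of G agree.

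Averaging two functions whose patterns differ only at one point turns that point into an anchor. Finally, given t, discard the sides below t and one further point, if any remain. This shows that the weight is at most nt + 1 + W(t). ∎

### A.2 A Weighted One-Inclusion Inequality

Let Λ be a finite interval of integers, ordered by 0 ≺ 1 ≺ −1 ≺ 2 ≺ −2 ≺ ⋯. Let V ⊆ Λ^N, S ⊆ {1,…,N} and v ∈ Λ^S. Say that V *splits* (S,v) if, for every T ⊆ S, some λ ∈ V has

$$\lambda_i=v_i\ \ (i\in T),\qquad \lambda_i\prec v_i\ \ (i\in S\setminus T).$$

Let w(V) be the largest value of Σ_{i∈S} ω(v_i) over split pairs, with w(∅) = 0. Define w°(V) in the same way, also requiring |λ_i − v_i| ≥ 2 on S∖T.

A *line* in direction i is a set {g^b : b ∈ Λ} of vectors that agree outside coordinate i, where g^b has i-th coordinate b. For a nonnegative measure π on Λ^N, of total mass |π|, define

$$\Psi(\pi)=\sum_{\text{lines}}\Big[\sum_b\omega(b)\pi(g^b)-\max_b\omega(b)\pi(g^b)\Big].$$

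LEMMA A.2. *Ψ(π) ≤ 4|π| w(supp π).*

*Proof.* We use induction on N, the case N = 0 being trivial. For p ∈ ℝ_+^Λ, put |p| = Σp_v and

$$A_v(p)=\frac14\min\Big\{p_v,\ \max_{b\prec v}\frac{\omega(b)}{\omega(v)}p_b\Big\},\qquad A_*(p)=|p|-\sum_vA_v(p),$$

where an empty maximum is 0. Each A_v is nondecreasing. Increasing p_b by δ increases Σ_v A_v by at most

$$\frac\delta4\Big(1+\sum_{v\succ b}\frac{\omega(b)}{\omega(v)}\Big)\le\frac\delta4\Big(1+1+2\sum_{j\ge1}2^{-j}\Big)=\delta .$$

So A_* is also nondecreasing. The maps A_τ, for τ ∈ Λ ∪ {∗}, are thus nonnegative, nondecreasing and positively homogeneous, and they sum to |p|. Define measures on Λ^{N−1} by π_τ(g) = A_τ(π(g,·)). Their masses sum to |π|.

*Direction N.* For nonnegative numbers a_v, telescoping the running maximum gives

$$\sum_va_v-\max_va_v=\sum_v\min\{a_v,\max_{b\prec v}a_b\}.$$

Hence the lines in direction N contribute exactly 4Σ_v ω(v)|π_v| to Ψ(π).

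*Other directions.* Fix a line {g^b} in Λ^{N−1}. Put p^b = ω(b)π(g^b,·), and let p̄ be the coordinatewise maximum of these vectors. The lines {(g^b,v) : b ∈ Λ}, for v ∈ Λ, together contribute Σ_b|p^b| − |p̄| to Ψ(π). The line {g^b} contributes to Σ_τ Ψ(π_τ) the amount

$$\sum_b|p^b|-\sum_\tau\max_bA_\tau(p^b)\ \ge\ \sum_b|p^b|-\sum_\tau A_\tau(\bar p)\ =\ \sum_b|p^b|-|\bar p| .$$

Combining the two cases,

$$\Psi(\pi)\le\Psi(\pi_*)+\sum_v\big[\Psi(\pi_v)+4\omega(v)|\pi_v|\big].\tag{A.1}$$

Let V = supp π. The support of π_* lies in the projection of V, so w(supp π_*) ≤ w(V). If π_v(g) > 0, then V contains both (g,v) and (g,b) for some b ≺ v. Thus, when π_v ≠ 0, any pair split by supp π_v extends to coordinate N with value v. This gives w(supp π_v) + ω(v) ≤ w(V). Applying the induction hypothesis in (A.1) completes the proof. ∎

LEMMA A.3. *The minimum of (4.1) is at most 16w°(V).*

*Proof.* By the minimax theorem for finite games, it suffices to bound the loss against each probability measure π on V. On each line, put a_b = ω(b)π(g^b) and predict a maximizer b* of a_b. The expected loss is the sum, over all lines, of Σ_{|b−b*|≥2} a_b.

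Color the integers of Λ from left to right with three colors, choosing each color uniformly from the two that differ from the preceding one. Adjacent integers never share a color. Integers at distance j ≥ 2 share one with probability 1/3 + (2/3)(−1/2)^j ≥ 1/4.

Partition π into measures π^k according to the vector k of colors of the coordinates. Within one part, distinct values of a coordinate differ by at least 2, so w(supp π^k) ≤ w°(V). Lemma A.2 gives Σ_k Ψ(π^k) ≤ 4w°(V).

On each line, the part containing b* contributes the sum of a_b over all b ≠ b* with the color of b*. The other contributions are nonnegative. Averaging over the coloring shows that the expected loss is at most 4𝔼Σ_k Ψ(π^k) ≤ 16w°(V). ∎

Give the new instance an unobserved score with the same noise law. Let λ be its level and λ̂ the prediction of LBC(G,t). A *miss* is the event |λ̂ − λ| ≥ 2. Let 𝒢 be the event that all n noise values are at most t/8 in absolute value.

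LEMMA A.4. *Let u ∈ G. Suppose that every family shattered by G, with at most n points and all sides at least t/8, has weight at most B. Then*

$$\mathbb E\big[t\,\omega(\lambda)\,\mathbf 1_{\rm miss}\mathbf 1_{\mathcal G}\big]\le256B/n .$$

*Proof.* Take a pair (S,v) attaining w°(V). Since nothing precedes 0, each v_i is nonzero. Write ω_i = ω(v_i) ≥ 2 and ε_i = sgn v_i.

A number y of level v_i satisfies ε_i y > ω_i t/2. If b ≺ v_i and |b − v_i| ≥ 2, then ε_i b ≤ |v_i| − 2, so a number y of level b satisfies ε_i y ≤ ω_i t/4. The perturbations e_i are at most ω_i t/16 in absolute value. Hence G shatters these points with centers 3ε_iω_i t/8 and sides ω_i t/16 ≥ t/8. Therefore t·w°(V) ≤ 16B.

On 𝒢, the true level vector belongs to V. Given the ordered instances and all their scores, the position of the new instance is uniform. The claim follows from Lemma A.3. ∎

### A.3 Proof of Theorem 4.1

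*Upper bound.* Condition on the first training instance (x_0,y_0), and let G = {g ∈ F : g(x_0) = y_0}. Run LBC(G,8t) on the other instances. By Lemma A.1, we may take B = W(t).

If |u(X)| > 16t, then |λ| ≥ 2, so a classification mistake implies a miss. Its cost is at most 8tω(λ). By Lemma A.4,

$$\mathbb E E(h)\le16t\,\varphi(16t)+256\,W(t)/n\le16^{2+\gamma}\big(t\varphi(t)+W(t)/n\big).$$

*Lower bound.* Take an anchored box with m ≥ 1 points, sides at least t and weight T. Give each of its points mass p = min{φ(t)/m, 1/(2n)}, and give the anchor the remaining mass. Every u_s satisfies the noise condition.

Choose s uniformly. Each x_i is absent from the sample with probability at least 1/2, and in that case the data are independent of s_i. Since T ≥ mt, every learner has expected excess error at least

$$pT/4\ge\tfrac18\min\{t\varphi(t),\,T/n\}.$$

We may pass to the supremum W(t) of T. If ρ > 0, choose t with tφ(t) = ρ/2. Then W(t)/n ≥ ρ/2, and the bound becomes ρ/16. Taking c = 1 and γ = 0 gives the last assertion. ∎

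### A.4 Proof of Theorem 4.2

*Lower bounds.* A learner can add noise to exact scores, so R_n(σ) ≥ R_n(0) ≥ ρ_n/16.

Next we apply Assouad's argument, setting σ = 1 for clear-cut labels. Take a box with m points and sides at least t, and shrink all its sides to r = (1/4)min{t, σ√(m/n)}. Let P be uniform on these points.

In either model, changing one sign changes the law of the sample by Kullback–Leibler divergence at most 3nr²/(mσ²) ≤ 3/16. By Pinsker's inequality, the total variation distance is below 1/2. Under uniform signs, each point is therefore misclassified with probability at least 1/4, and the error is at least r/4. For t = β/2 we have σ√(d(t)/n) ≥ β/2, which yields the lower bound β/32.

For the upper bounds, we use a minimum distance estimator in the style of [18].

LEMMA A.5. *Suppose that y_i = u(x_i) + ξ_i, where, given the instances, the ξ_i are independent and satisfy 𝔼exp(zξ_i) ≤ exp(z²σ²/2) for all z. Let β = β(n/σ²) and ε ≥ 2β. There is an estimator û such that, for every M > 0,*

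$$\mathbb E\min\{|\hat u(X)-u(X)|,M\}\le C\Big(\varepsilon+\frac{M\beta^2}{\sigma^2}\ln\Big(2+\frac M\varepsilon\Big)\Big).$$

*Proof.* Choose t with t + σ√(D/n) ≤ 2β, where D = d(t). If D = 0, then |u| ≤ t and û = 0 suffices. Assume D ≥ 1.

We use the following theorem of [17]. For 0 < r < 1 and any probability measure, a class bounded by 1 has an L₂ r-net of log-size at most C ln(2/r) times its fat-shattering dimension at scale r/C.

Write [h]_H for h clipped to [−H,H]. Clipping does not increase the fat-shattering dimension. Let a = C₀ε, with C₀ a large universal constant. For H ≥ 2a, the class [F]_H then has an L₂ a-net of log-size at most CD ln(H/a).

*Step 1: the sample points.* In this step, norms and inner products refer to the empirical measure. For j ≥ 1, put

$$H_j=16^ja,\qquad\theta_j=512a\,4^{-j},\qquad\Gamma(h)=\max_j\|(|h|-H_j)^+\|_1/\theta_j .$$

For each j with H_j < 1, take an a-net of [F]_{H_{j+1}}. From each member g, form ψ = sgn(g)·1{|g| ≥ H_j/2}. Let Φ_j consist of those ψ with ‖ψ‖₂² ≤ 200·64^{1−j}. Define the seminorm

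$$\|h\|_*=\max_j\ 4^j\max_{\psi\in\Phi_j}|\langle h,\psi\rangle| .$$

The sub-Gaussian maximal inequality gives 𝔼‖ξ‖_* ≤ CΣ_j 2^{−j}σ√(Dj/n) ≤ Cε. We claim that

$$\|h\|_1\le144a+2\|h\|_*\qquad\text{for all }h\in F.\tag{A.2}$$

If Γ(h) ≤ 1, then ‖h‖₁ ≤ H_1 + θ_1 = 144a. If Γ(h) > 1, we can scale h down within F until Γ(h) = 1. By homogeneity, it therefore suffices to show that Γ(h) = 1 implies ‖h‖_* ≥ 128a.

Let j attain Γ(h) = 1. Let g be a net point within a of [h]_{H_{j+1}}, and form ψ from g. The set Z on which g and [h]_{H_{j+1}} differ by more than H_j/4 has measure at most 16·256^{−j}.

The support of ψ lies in Z ∪ {|h| ≥ H_j/4}. For j ≥ 2, its measure is at most 16·256^{−j} + θ_{j−1}/(3H_{j−1}) ≤ 200·64^{1−j}. So ψ ∈ Φ_j, which is also trivially true for j = 1.

Outside Z, we have ψh ≥ (|h| − H_j)^+. Moreover,

$$\|h\mathbf 1_Z\|_1\le16\cdot256^{-j}H_{j+1}+\theta_{j+1}\le\theta_j/8+\theta_j/4 .$$

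Hence ⟨h,ψ⟩ ≥ θ_j − 2‖h1_Z‖₁ ≥ θ_j/4, and ‖h‖_* ≥ 128a. This proves (A.2).

Choose û ∈ F to minimize ‖y − û‖_* within ε. Then ĥ = (û − u)/2 lies in F and satisfies ‖ĥ‖_* ≤ ‖ξ‖_* + ε. By (A.2), 𝔼‖ĥ‖₁ ≤ Cε.

*Step 2: a new point.* We may assume M ≥ 2a. Put g_h = min{|h|,M}, and let P_n be the empirical measure. Introduce a second independent sample, and swap corresponding points of the two samples at random. Replacing each g_h by its representative in an a-net on the combined sample costs at most 6a.

A pair with values b, b′ ∈ [0,M] contributes U = −(b+b′) ± 2(b−b′) to the sum over the second sample minus three times the sum over the first. Since (b−b′)² ≤ M(b+b′), we have 𝔼exp(U/(2M)) ≤ 1. Summing exponential moments over the net gives

$$\mathbb E\sup_{h\in F}(Pg_h-3P_ng_h)\le6a+CMD\ln(M/a)/n .$$

Apply this to ĥ, and use Step 1 and D/n ≤ 4β²/σ². ∎

*Clear-cut labels.* Apply Lemma A.5 with σ = 1, M = 2 and ε = 2β(n). Since β(n) ≤ 1 and the excess error of sgn û is at most its absolute error, R_n^cc ≤ Cβ(n).

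*Noisy scores.* Let t = 16σ√(ln n), so that 𝒢 fails with probability at most 2/n. Run LBC(F,t). Output sgn λ̂ if |λ̂| ≥ 2, and sgn û(X) otherwise.

On 𝒢, a miss costs at most 2tω(λ). Suppose that 𝒢 holds and there is no miss. If |λ̂| ≥ 2, then λ is nonzero and has the same sign, so the output is correct. Otherwise |λ| ≤ 2, so |u(X)| ≤ M := 5t. Lemmas A.1 and A.4 give

$$R_n(\sigma)\le512(\rho_n+1/n)+2/n+\Delta,\qquad\Delta=\mathbb E\min\{|\hat u(X)-u(X)|,M\}.$$

It remains to bound Δ.

- If σ ≤ β/√(ln n), then Δ ≤ M ≤ 80β.
- If z = σ/β ≥ ln n, take ε = 2β. Then Δ ≤ Cβ(1 + z^{−1/2} ln(2 + 40z^{3/2})) ≤ Cβ.
- Otherwise take ε = 2β√(ln n). Either Δ ≤ M ≤ ε, or ln(2 + M/ε) ≤ 2M/ε. In both cases Δ ≤ Cβ√(ln n). ∎

### A.5 Proof of Theorem 4.3

**(a)** LBC(F,1/n) uses only the levels of the scores. Points with |u| ≤ 2/n contribute at most 2/n. Elsewhere a mistake implies a miss, so Lemmas A.1 and A.4 apply with B = nρ_n + 1.

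**(b)** Fix x_1,…,x_n and predict their grades in order, seeing each grade after predicting it. Put B = nρ_n + 1, J = ⌈log₂ n⌉ and t_j = 2^{−j} for 1 ≤ j ≤ J.

By [19], a class bounded by 1 on n points has a sup-norm r-net of log-size at most C(1+D) ln²(2n/r), where D is its fat-shattering dimension at scale r/C. For the restriction of F, Lemma A.1 gives D ≤ CB/r. There are therefore nets N_j of radius t_j/2 with ln|N_j| ≤ C(B/t_j) ln² n.

We use the specialists algorithm [20]. Each g ∈ N_j starts with weight 1/(J|N_j|). It votes sgn g(x) when |g(x)| > t_j/2, and abstains otherwise. We predict by weighted majority. After a mistake, we delete the wrong voters and double the weights of the right ones. The total weight never increases, so it stays at most 1.

A member of N_j within t_j/2 of u is never wrong, and it votes whenever |u(x)| > t_j. At most log₂(J|N_j|) mistakes therefore occur at such points. The total cost of all mistakes is at most

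$$nt_J+\sum_{j\le J}2t_j\log_2(J|N_j|)\le CB\ln^3n .$$

To classify a new instance, insert it at a uniformly random position among n − 1 training instances, and run the algorithm up to that position. Its expected cost is at most CB(ln³ n)/n.

**(c)** For 0 ≤ j ≤ 2q, put a_j = 2^{−Lj}. Block j consists of 1/a_j complete binary trees, each with L levels, so it has fewer than n nodes. The domain consists of these disjoint blocks and one further point x_0.

A signing s of a block selects a root-to-leaf path in each of its trees: from node x, go right if s(x) = 1 and left otherwise. A *generator* for (j,s) is any function that equals a_j s(x) on these paths, has absolute value at most 2^{−L}a_j elsewhere in block j, and vanishes outside the block. Let F be the convex hull of the generators and their negatives.

*Exact scores.* We use a stopped random walk, in the spirit of [21]. Fix a box. Let z be independent uniform signs on its points and zero elsewhere. For a node x, put

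$$Z(x)=\sum_{v\text{ a strict ancestor of }x}z(v)\operatorname{dir}(v,x),$$

where dir(v,x) is 1 if x lies in the right subtree of v and −1 otherwise. Call x *alive* if |Z| ≤ 2√L at x and at all its ancestors. By Kolmogorov's inequality, each node is alive with probability at least 3/4. Let z′ equal z on alive nodes and zero elsewhere.

The alive nodes on a selected path form an initial segment, so |Σz′(x)s(x)| ≤ 2√L + 1 along that path. The off-path values of a generator have absolute sum at most 1. Hence |Σ_x z′(x)u(x)| ≤ 2√L + 2 for every generator, and so for every u ∈ F.

Applying this to the vertex of the box with signs z gives Σt_i|z′(x_i)| ≤ 2√L + 2. Taking expectations gives Σt_i ≤ 6√L. Thus ρ_n ≤ 6√L/n.

*Graded scores.* In the sequence Q(a_0),…,Q(a_{2q}), at most q positions are the last occurrence of their value. The same holds for the sequence Q(−a_0),…,Q(−a_{2q}). Some position j is therefore last in neither. So there are b, b′ ∈ (0, 2^{−L}a_j] with Q(b) = Q(a_j) and Q(−b′) = Q(−a_j).

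Sign block j uniformly at random. Take the generator whose off-path values are b where s = 1 and −b′ where s = −1. The grade of each node x then depends only on s(x). Give each node of the block mass 1/n, and give x_0 the remaining mass.

A node is absent from the sample with probability (1 − 1/n)^n ≥ 1/4. In that case its sign is independent of the data and of its ancestors' signs, which alone decide whether it lies on a selected path. The selected paths contain L/a_j nodes, and a mistake at each costs a_j. Every learner therefore has expected excess error at least

$$\frac1n\cdot\frac L{a_j}\cdot a_j\cdot\frac14\cdot\frac12=\frac L{8n}.\qquad∎$$
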